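# The Range of Uniform Consistency for Nonparametric Estimators in Null Recurrent Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast an interval may expand if kernel estimators are to remain uniformly consistent on it, when the regressor is a Harris recurrent autoregression $X_t=g(X_{t-1})+v_t$. The function $g$ need only be measurable. The innovations have a Lipschitz unimodal density and satisfy a Fisher information condition. Suppose that the chain is $\beta$-null recurrent and that its invariant density is bounded above and away from zero. Then $\beta\le 1/2$, and for suitable bandwidths uniform consistency in probability holds on $|x|\le T_n$ whenever $T_n=o(n^\beta L_s(n))$, where $n^\beta L_s(n)$ is the order of the number of regenerations. This range cannot be enlarged in general. A chain of this kind with critical range $n^\rho$ exists if and only if $\beta\le\rho\le1-\beta$, and beyond a large multiple of that range no regression estimator is uniformly consistent over a ball of $C^2$ functions.

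## 1. Introduction

Semiparametric estimation and specification testing often require a kernel estimator to converge uniformly on an interval $[-T_n,T_n]$ that grows with the sample. For mixing data such results are given by Hansen (2008). For $\beta$-null recurrent Markov chains, Karlsen and Tjøstheim (2001) develop the pointwise theory. Gao, Li and Tjøstheim (2011), hereafter GLT, state uniform rates for
$$T_n=M_0\,n^{\beta-\varepsilon_0}L_s(n),\tag{1.1}$$
and assert in their Remark 4.3(ii) that the regression results extend to nonlinear autoregressions. A revised version appeared as Gao, Kanaya, Li and Tjøstheim (2015). All comments below concern the 2011 text.

The exponent in (1.1) is unexpected. The chain spends time of order $n^\beta$ near each point that it has explored, so counting observations suggests the range $n^{1-\beta}$. The two exponents agree only when $\beta=1/2$.

For partial sums of linear processes the range is well understood; see Chan and Wang (2014) and Duffy (2017). For a random walk with finite variance, a deterministic range must be $o(\sqrt n)$ (Wang and Chan 2014, Remark 2.3). Loukianova and Loukianov (2008) treat recurrent scalar diffusions on fixed compact sets.

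For general chains on expanding sets, both GLT (Lemma B.1) and Wang and Chan (2014, equation (4.12)) use a moment bound, uniform in the location $x$, for the kernel sum over a regeneration block. No such bound holds when the invariant density is bounded away from zero. For a fixed bandwidth the mean of this sum is bounded below, while the probability that it is nonzero vanishes as $|x|\to\infty$, so its second moment is unbounded. We therefore do not rely on those results.

This paper settles the order of the range for first order autoregressions under Assumption A1 below, which requires a Lipschitz unimodal innovation density and a Fisher information bound. Let $p$ be the invariant density and $a_n$ the expected number of regenerations.

1. Under a bandwidth condition, uniform consistency holds if $\int_{-T_n}^{T_n}dx/p(x)=o(a_n)$, with no smoothness or growth condition on $g$. The order $a_n$ is exact when $g(x)-x$ is bounded and the innovations are Gaussian.
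2. If $p$ is bounded above and away from zero, then $\beta\le1/2$, and the $\varepsilon_0$ in (1.1) can be replaced by a little $o$.
3. Within that class, the possible critical ranges $n^\rho$ are exactly those with $\beta\le\rho\le1-\beta$.

Thus $n^\beta$ is the largest range that can be guaranteed in this class, and $n^{1-\beta}$ is the largest that can occur. We also show that the density rate stated by GLT needs an additional term, even for a random walk.

The proofs draw on familiar ideas from potential theory. Capacities of a non-reversible chain dominate those of its symmetrization (Gaudillière and Landim 2014, Lemma 2.5). Theorem 3.2(i) is in the spirit of Nash (1958), and Lemma B.4 is a non-reversible analogue of the cutset bound of Nash-Williams (1959). Accelerating a walk by a deterministic map goes back to Chung, Diaconis and Graham (1987). What appears to be new is the use of a Cramér–Rao inequality for the time-reversed chain to control the Poisson equation through $p$ alone, together with the examples and the resulting classification.

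Section 2 gives definitions and examples, Section 3 the main results, and Section 4 their consequences for estimation. Section 5 concludes. Appendix A collects auxiliary facts and Appendix B contains the proofs.

## 2. Some basic results for autoregressive Markov chains

Let
$$X_t=g(X_{t-1})+v_t,\qquad t\ge1,\tag{2.1}$$
where $g$ is Borel measurable and the $v_t$ are i.i.d. and independent of $X_0$. Their density $\varphi$ is bounded away from zero on $[-1,1]$. The transition probability is $P(x,dy)=\varphi(y-g(x))\,dy$.

Suppose that the chain is Harris recurrent. Choose a bounded set of positive invariant measure that $g$ maps into a unit interval. Let $\nu$ be the uniform law on that interval, and let $s$ be a small multiple of the indicator of the set. Then $P\ge s\otimes\nu$.

The split chain of Nummelin (1984) has regeneration indicators $\xi_t$. Given $X_t$, we have $\xi_t=1$ with probability $s(X_t)$, in which case $X_{t+1}$ is drawn afresh from $\nu$. Put
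$$N(n)=\sum_{t=0}^n\xi_t,\qquad a_n=E_\nu N(n).$$
The invariant measure $\pi$ is normalized by $\pi(s)=1$. Its density is $p(y)=\int\varphi(y-g(x))\,\pi(dx)$.

**Definition 2.1.** The chain is *$\beta$-null recurrent*, $0<\beta<1$, if $a_n\sim n^\beta L_s(n)/\Gamma(1+\beta)$ with $L_s$ slowly varying. It is *flat* if $0<\inf p\le\sup p<\infty$.

**Example 2.1.** A random walk with centred innovations of finite variance is flat and $\frac12$-null recurrent. Both for this process and for the threshold model in Example 2.2 of GLT, $g(x)-x$ is bounded.

**Example 2.2.** Fix $\gamma>0$ and $0\le\gamma'\le\gamma$. Divide the line into cells $B_k=[b_{k-1},b_k]$, $k\in\mathbb Z$, with integer endpoints. Let their lengths $\ell_k\ge1$ satisfy
$$\ell_k\sim k^{\gamma}\quad(k\to\infty),\qquad \ell_k\sim|k|^{\gamma'}\quad(k\to-\infty).$$
Define
$$Z(x)=b_{k-1}+\operatorname{dist}\big(3(x-b_{k-1}),\,2\ell_k\mathbb Z\big)\quad(x\in B_k),\qquad S(x)=x-\frac{\sin2\pi x}{2\pi},$$
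and take $g=S\circ Z$. Let $v_t$ be the sum of twelve independent uniform variables on $[-\frac12,\frac12]$.

The map $Z$ is a zigzag with slopes $\pm3$ that covers each cell three times. It turns at integer values, where $S'$ and $S''$ vanish. Hence $g$ is twice continuously differentiable, with bounded first and second derivatives. The density $\varphi$ is even, unimodal, Lipschitz and positive exactly on $(-6,6)$, and $\varphi'^2/\varphi$ is bounded.

We shall prove that this chain preserves Lebesgue measure and is $\beta$-null recurrent with $\beta=1/(\gamma+2)$.

## 3. Main results

Throughout, $T_n\ge1$ grows at most polynomially. Write
$$R(T)=\int_{-T}^T\frac{dx}{p(x)},\qquad V(T)=\int_{-T}^Tp(x)\,dx,\qquad \delta_n=\inf_{|x|\le T_n}p(x).$$
For a kernel $L$ and a bandwidth $h=h_n$, define
$$\Psi_n(x)=\frac1{N(n)h}\sum_{t=0}^nL\Big(\frac{X_t-x}h\Big)-\int L(u)\,p(x+hu)\,du.\tag{3.1}$$

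**Assumption A1.** (i) The density $\varphi$ is Lipschitz, nondecreasing on $(-\infty,0]$, nonincreasing on $[0,\infty)$ and positive at $\pm1$.

(ii) The chain (2.1) is Harris recurrent. For some $J<\infty$ and almost every $y$,
$$\int\frac{\varphi'^2}{\varphi}\big(y-g(x)\big)\,\pi(dx)\le J^2p(y),\tag{3.2}$$
where $0/0=0$.

**Assumption A2.** (i) The kernel $L$ is Lipschitz and vanishes outside $[-1,1]$.

(ii) The bandwidth satisfies $h\log n=O(1)$ and
$$\eta_n:=\sqrt{\frac{\log n}{a_n\delta_nh}}\to0.$$

**Remark 3.1.** Condition (3.2) bounds the Fisher information about $X_t$ contained in $X_{t-1}$. For a Harris recurrent chain satisfying A1(i), Appendix A verifies it in each of the following cases.

(a) The score $\varphi'/\varphi$ is bounded, as for logistic, Laplace and Student innovations.

(b) The chain is flat and $\sum_k\sup_{[k,k+1]}\varphi'^2/\varphi<\infty$, as for Gaussian innovations and those of Example 2.2.

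(c) The innovations are Gaussian and $g(x)-x$ is bounded.

The first theorem gives a range that is available for every $g$.

**Theorem 3.1.** *Suppose that A1 and A2 hold and that $R(T_n)=o(a_n)$. Then*
$$\sup_{|x|\le T_n}\frac{|\Psi_n(x)|}{p(x)}=O_P\Big(\sqrt{\frac{R(T_n)}{a_n}}+\eta_n\Big).\tag{3.3}$$

The second theorem limits both the effective sample size and the range.

**Theorem 3.2.** *Suppose that A1 holds.*

*(i) There is a constant $C$ such that, for all $n\ge2$ and $T\ge1$,*
$$a_n\le C\{R(T)+n/V(T)\}.\tag{3.4}$$

*(ii) Suppose also that $g(x)-x$ is bounded, that $\varphi(v)=O(e^{-b|v|})$ for every $b>0$, and that $T_n\to\infty$. Then there are nonrandom unit intervals $U_n\subset[-T_n,T_n]$ with*
$$P(X_t\in U_n\text{ for some }t\le n)\le \frac{Ca_n}{R(T_n)}+o(1).\tag{3.5}$$

**Remark 3.2.** (i) If $p(x)\ge c(1+|x|)^{-\omega}$ with $0\le\omega<1$, the choice $T=\sqrt n$ gives $a_n=O(n^{(1+\omega)/2})$. In particular, $\beta>1/2$ is impossible when $\delta_n$ stays bounded away from zero on expanding intervals.

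(ii) For each chain covered by part (ii), some unit interval is likely to contain no observation once $R(T_n)$ exceeds a large multiple of $a_n$. The range condition of Theorem 3.1 is then of the exact order, whatever the shape of $p$.

To state the classification, we make the notion of range precise.

**Definition 3.1.** A flat chain has *critical range* $T_n^*\to\infty$ if both of the following hold.

(a) Whenever $T_n=o(T_n^*)$ and A2 holds, $\sup_{|x|\le T_n}|\Psi_n(x)|\to0$ in probability.

(b) For each $\epsilon>0$ there is an $M$ with the following property. If $T_n\ge MT_n^*$, then for large $n$ some nonrandom unit interval in $[-T_n,T_n]$ is visited by time $n$ with probability at most $\epsilon$.

**Theorem 3.3.** *Let $0<\beta<1$ and $\rho>0$. A flat $\beta$-null recurrent autoregression satisfying A1 and having critical range $n^\rho$ exists if and only if*
$$\beta\le\rho\le1-\beta.\tag{3.6}$$
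*If (3.6) holds and $\beta<1/2$, such a chain is given by Example 2.2 with $\gamma=1/\beta-2$ and $\gamma'=\rho/\beta-1$. It has constant invariant density and $a_n\sim Cn^\beta$.*

**Remark 3.3.** The case $\rho=\beta$ shows that the range $o(a_n)$ given by Theorem 3.1 for flat chains cannot be enlarged for any $\beta\le1/2$. This remains so when $p$ is constant and $g'$, $g''$ are bounded.

In the example, the chain mixes quickly within a cell and crosses between cells at an asymptotically fixed rate per unit of density. By time $n$ it explores about $a_n$ cells on each side of the origin. The long cells on the right determine $\beta$, and the cells on the left determine $\rho$.

## 4. Applications in density and regression estimation

Let $K$ be a symmetric probability density satisfying A2(i), and put
$$\hat p_n(x)=\frac1{N(n)h}\sum_{t=0}^nK\Big(\frac{X_t-x}h\Big).$$

**Theorem 4.1.** *(i) Under the conditions of Theorem 3.1, if $p$ has a bounded second derivative, then*
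$$\sup_{|x|\le T_n}\Big|\frac{\hat p_n(x)}{p(x)}-1\Big|=O_P\Big(\frac{h^2}{\delta_n}+\eta_n+\sqrt{\frac{R(T_n)}{a_n}}\Big).\tag{4.1}$$

*(ii) Consider the random walk started at zero with the innovations of Example 2.2. If $h\le1$, $T_n\to\infty$ and $T_n=o(\sqrt n)$, then for some $c>0$,*
$$\liminf_{n\to\infty}P\Big(\sup_{|x|\le T_n}|\hat p_n(x)-p(x)|\ge c\,(T_n/\sqrt n)^{1/2}\Big)>0.$$

**Remark 4.1.** Part (ii) shows that the last term of (4.1) cannot be dropped. Take $h=n^{-1/10}$ and $\varepsilon_0=1/20$ in (1.1). Equation (4.2) of GLT would give the rate $n^{-1/5}\sqrt{\log n}$. In fact the error exceeds $cn^{-1/40}$ with probability bounded away from zero.

The additional term does not affect regression. Consider
$$Y_t=m(X_t)+e_t,\qquad 0\le t\le n,\tag{4.2}$$
where the pairs $(v_{t+1},e_t)$ are i.i.d. and independent of $X_0$, and $Ee_t=0$. This includes errors independent of the regressor. It also includes the autoregression itself, with $Y_t=X_{t+1}$ and $m=g$, when the innovations are centred. Let $\tilde m_n$ be the local linear estimator with kernel $K$.

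**Theorem 4.2.** *Suppose that A1 and A2 hold and that $m$ is twice continuously differentiable. Let $E|e_0|^k<\infty$ for some $k\ge2$ with $n\eta_n^k=O(1)$. Assume either that $R(T_n)=o(a_n)$, or that the chain is flat with critical range $T_n^*$ and $T_n=o(T_n^*)$. Then*
$$\sup_{|x|\le T_n}|\tilde m_n(x)-m(x)|=O_P\Big(\eta_n+h^2\sup_{|x|\le T_n+1}|m''(x)|\Big).\tag{4.3}$$

The next result applies to all estimators. Let $\mathcal M$ be the class of $C^2$ functions with $|m|,|m'|,|m''|\le1$, and define
$$\mathcal R_n(u)=\inf_{\hat m}\,\sup_{m\in\mathcal M}P_m\Big(\sup_{|x|\le T_n}|\hat m(x)-m(x)|\ge u\Big).$$

**Theorem 4.3.** *Suppose that A1 holds and that the $e_t$ are standard normal and independent of the regressor. There is a $c>0$ such that the following hold.*

*(i) If $k_n=\min(a_n,n/T_n)\to\infty$, then $\liminf_n\mathcal R_n\big(c(\log k_n/k_n)^{2/5}\big)\ge1/2$.*

*(ii) If a nonrandom unit interval in $[-T_n,T_n]$ is visited by time $n$ with probability at most $\epsilon$, then $\mathcal R_n(c)\ge(1-\epsilon)/2$.*

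**Remark 4.2.** (i) Consider a flat $\beta$-null recurrent chain satisfying A1, with errors as in Theorem 4.3. With $h=(\log n/a_n)^{1/5}$, the local linear estimator attains the optimal rate $(\log n/a_n)^{2/5}$ for every $T_n=o(a_n)$. No estimator attains that rate unless $T_n=O(n/a_n)$. By Theorem 3.2(i), the rate is never faster than for a random walk.

(ii) For the chains in Theorem 3.3 the transition is abrupt. The optimal rate holds for every $T_n=o(n^\rho)$, while consistency over $\mathcal M$ is impossible for $T_n\ge Mn^\rho$ with $M$ large.

(iii) The same obstruction applies to estimating $g$ in Example 2.2. Merge two adjacent cells in $[-T_n,-T_n/2]$. This gives another chain of the same family, whose map agrees with $g$ outside the merged cell and differs from it by at least one somewhere inside. By Lemma B.4, that cell is unlikely to be entered when $T_n\ge Mn^\rho$ with $M$ large. Until it is entered, the two chains have the same law.

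## 5. Conclusions

For autoregressions satisfying A1, the invariant density and the expected number of regenerations guarantee a range of uniform consistency. Among flat $\beta$-null recurrent chains, this range is $o(n^\beta L_s(n))$, and every critical exponent between $\beta$ and $1-\beta$ occurs. The index $\beta$ therefore determines the exponent of the range only when $\beta=1/2$.

The results concern convergence in probability for scalar models of order one. With several lags, the innovation smooths only one coordinate of the state, and Lemma B.1 does not apply directly.

## Appendix A: Useful results in Markov theory

Constants $c,C>0$ may depend on the chain and the kernel, and may change from line to line.

**Regeneration.** Let $\tau$ be the first $t$ with $\xi_t=1$, and let $Q=P-s\otimes\nu$. The blocks between regenerations are i.i.d. copies of $(X_0,\dots,X_\tau)$ under $P_\nu$, and (Nummelin 1984)
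$$\pi=\sum_{t\ge0}\nu Q^t,\qquad \pi Q=\pi-\nu.\tag{A.1}$$
For every starting point and every initial law,
$$E_xN(n)\le1+a_n,\qquad a_n/N(n)=O_P(1).\tag{A.2}$$
The first bound follows by restarting at $\tau+1$. For the second, which is due to Chen (1999), let $\theta_i$ be the block lengths. Lemma 1 of Erickson (1973) gives $a_n\le2n/E(\theta_1\wedge n)$. Markov's inequality then gives $P(\theta_1+\dots+\theta_k\ge n/2)\le4k/a_n$.

**Two inequalities.** If $f\ge0$ and $\sup_xE_x\sum_{t<n}f(X_t)\le b$, then
$$E\Big(\sum_{t<n}f(X_t)\Big)^k\le k!\,b^k.\tag{A.3}$$
This is Khas'minskii's lemma. It follows by ordering the $k$ time indices and applying the Markov property.

For a martingale with $M_0=0$, increments bounded by $B$ and predictable variation $\langle M\rangle$, Freedman (1975) proves
$$P(|M_n|\ge x,\ \langle M\rangle_n\le v)\le2\exp\{-x^2/(2v+2Bx)\}.\tag{A.4}$$

**Regularity of $p$.** Let $\nu_y^+$ and $\nu_y^-$ be the uniform laws on $[y,y+1]$ and $[y-1,y]$. By A1(i), $\varphi(z-g(x))\ge c\varphi(y-g(x))$ for $z\in[y,y+1]$ if $g(x)\ge y$, and for $z\in[y-1,y]$ otherwise. Thus
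$$P(x,\cdot)\ge c\,\varphi(y-g(x))\,\nu_y^\pm,\tag{A.5}$$
with a sign that depends on $x$.

The same comparison gives $cp(y)\le p(y_1)+p(y_2)$ for $y_1\le y\le y_2\le y_1+1$. Since $p$ is finite almost everywhere, it is locally bounded. By (3.2), $\int|\varphi'(y-g(x))|\,\pi(dx)\le Jp(y)$. Fubini's theorem now shows that $\int F(x)\varphi(y-g(x))\,\pi(dx)$ is locally absolutely continuous in $y$ for bounded $F$, and may be differentiated under the integral. In particular $|p'|\le Jp$, so
$$0<p(z)\le e^{J|z-y|}p(y).\tag{A.6}$$

**Verification of Remark 3.1.** Case (a) is immediate. Case (b) follows from $\pi\{x:g(x)\in[k,k+1]\}\le Cp(k)$. In case (c) we have $p(y)\ge c\,\pi[y-2,y+2]$, and iteration gives $\pi[k,k+1]\le C^{1+|k-y|}p(y)$. Summing this against the Gaussian tail of $\varphi'^2/\varphi$ gives (3.2).

## Appendix B: Proofs of the main results

We need four lemmas. For a bounded measurable $F$, define
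$$D(F)=\iint\{F(y)-F(x)\}^2\,\pi(dx)P(x,dy),\qquad w_y(x)=\frac{\varphi(y-g(x))}{p(y)},\qquad F^\circ(y)=\pi(Fw_y).$$
The probability measure $w_y\,d\pi$ is the transition law of the time-reversed chain.

Let $\alpha\in[\frac12,1)$, let $f$ be bounded and $\pi$-integrable, and put $F=\sum_{t\ge0}\alpha^tP^tf$. Then $F$ is bounded and $\pi$-integrable, $F-\alpha PF=f$, and
$$\pi(Ff)=(1-\alpha)\pi(F^2)+\tfrac\alpha2D(F).\tag{B.1}$$

**Lemma B.1.** *For bounded $F$, the function $\Delta=|F-F^\circ|+|(F^\circ)'|$ satisfies $\int\Delta^2p\le CD(F)$.*

**Proof.** Differentiation under the integral gives, almost everywhere,
$$(F^\circ)'(y)=\frac1{p(y)}\int\{F(x)-F^\circ(y)\}\,\varphi'(y-g(x))\,\pi(dx).$$
By the Cauchy–Schwarz inequality and (3.2), $|(F^\circ)'(y)|^2\le J^2\operatorname{Var}_yF$, where the variance is taken under $w_y\,d\pi$. This is the Cramér–Rao inequality. It remains to observe that
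$$D(F)=\int\big[\{F(y)-F^\circ(y)\}^2+\operatorname{Var}_yF\big]\,p(y)\,dy.\qquad\square$$

Call a nondecreasing function $r$ a *scale* if, for all bounded $F$ and all $y,z$,
$$|F^\circ(y)-F^\circ(z)|^2\le C\{1+|r(y)-r(z)|\}\,D(F).\tag{B.2}$$
By Lemma B.1 and the Cauchy–Schwarz inequality, $r(y)=\int_0^ydx/p(x)$ is a scale. We prove Theorem 3.1 for an arbitrary scale, with $R(T_n)$ replaced by
$$R_n=r(T_n+1)-r(-T_n-1).$$
By (A.6), this includes the stated theorem.

Let $I$ be the interval $[-T_n-1,T_n+1]$ together with an extra index $*$. Set $w_*=s$, $F^\circ(*)=\pi(Fs)$, $\nu_*^\pm=\nu$ and $r(*)=r(0)$. The minorization gives $|\nu F-F^\circ(*)|^2\le D(F)$, and Lemma B.1 gives $|\nu F-F^\circ(0)|^2\le CD(F)$. Hence (B.2) extends to $*$. Using also (A.5), (A.6), Lemma B.1 and $\delta_n\le p(0)$, we have for all $y\in I$
$$P(x,\cdot)\ge c\,\delta_nw_y(x)\,\nu_y^\pm,\qquad |\nu_y^\pm F-F^\circ(y)|^2\le CD(F)/\delta_n.\tag{B.3}$$
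The first inequality holds for a sign depending on $x$, and the second for both signs.

**Lemma B.2.** *Let $y,z\in I$ and $d=|r(y)-r(z)|+1/\delta_n$. There is a function $F$ with $F-PF=w_y-w_z$ and $\sup|F|\le Cd$.*

**Proof.** First take $F=\sum_t\alpha^tP^t(w_y-w_z)$, so that $\pi(F)=0$. By (B.1) and (B.2),
$$D(F)/4\le F^\circ(y)-F^\circ(z)\le C\sqrt{dD(F)}.$$
Therefore $D(F)\le Cd$ and $F^\circ(y)-F^\circ(z)\le Cd$.

Let $M=\sup F\ge0$ and $M'=\max_\pm\nu_y^\pm F$. By (B.3),
$$F(x)\le w_y(x)+\alpha M-\alpha c\,\delta_nw_y(x)(M-M').$$
If $M>0$, then $\alpha c\delta_n(M-M')<1$, since otherwise $M\le\alpha M$. The second part of (B.3) then gives $M\le F^\circ(y)+Cd$. If $M=0$, then $F=0$ almost everywhere and this bound is trivial.

Applying the argument to $-F$ gives $\inf F\ge F^\circ(z)-Cd$. So the oscillation of $F$ is at most $Cd$. Since $\pi(F)=0$, we obtain $\sup|F|\le Cd$, uniformly in $\alpha$.

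Now let $\alpha\uparrow1$ along a sequence for which $F$ converges weak-star in $L^\infty(\mathbb R)$. Since $P(x,\cdot)$ has a density, $PF$ converges pointwise, and hence so does $F=w_y-w_z+\alpha PF$. The limit solves the equation by dominated convergence. $\square$

**Lemma B.3.** *Let $\Lambda(y)=\sum_{t<n}w_y(X_t)$. If $R_n+1/\delta_n\le a_n$, then*
$$\sup_{y\in I}|\Lambda(y)-N(n)|=O_P\big(\sqrt{a_nR_n}+\sqrt{a_n/\delta_n}\,\log n\big).$$

**Proof.** With $F$ and $d\le a_n$ as in Lemma B.2,
$$\Lambda(y)-\Lambda(z)=F(X_0)-F(X_n)+M_n,\qquad M_n=\sum_{t=1}^n\{F(X_t)-PF(X_{t-1})\}.$$
Taking $z=*$ and using (A.2) gives $E_x\Lambda(y)\le Ca_n$ for all $x$ and all $y\in I$.

For general $y,z$, the conditional variance satisfies
$$P(F^2)-(PF)^2\le P(F^2)-F^2+Cd\,(w_y+w_z).$$
The first two terms on the right telescope in expectation. Thus $\sup_xE_x\langle M\rangle_n\le Cd\,a_n$, and (A.3) gives $P(\langle M\rangle_n>Cud\,a_n)\le2e^{-u}$. The increments of $M$ are at most $Cd\le C\sqrt{da_n}$. Hence (A.4) yields
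$$P\big(|\Lambda(y)-\Lambda(z)|>Cu\sqrt{da_n}\big)\le4e^{-u},\qquad u\ge1.\tag{B.4}$$

On the real part of $I$, $\Lambda$ has Lipschitz constant at most $Cn/\delta_n\le Cn^2$. We may therefore restrict it to $*$ and a grid of mesh $n^{-2}$.

At level $j$, divide $[r(-T_n-1),r(T_n+1)]$ into $2^j$ equal parts and group the points by the value of $r$. Choose one representative in each group, taking $*$ at level zero. Stop at the first level with $2^{-j}R_n\le1/\delta_n$.

At most $2^j$ links join level $j$ to level $j-1$, each with $d\le2^{2-j}R_n$. Polynomially many links join the grid to the last level, each with $d\le2/\delta_n$. By (B.4),
$$E\max_y|\Lambda(y)-\Lambda(*)|\le C\sum_{j\ge1}j\sqrt{2^{-j}R_na_n}+C\sqrt{a_n/\delta_n}\,\log n.$$
Finally, $N(n-1)-\Lambda(*)=\sum_{t<n}\{\xi_t-s(X_t)\}$ is a martingale with variance at most $1+a_n$. $\square$

For the lower bounds, define the signed crossing density
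$$\kappa_y(z)=\int\varphi(z-g(x))\{1(x\le y)-1(z\le y)\}\,\pi(dx).$$
Fix $y_0$ such that $s$ and $\nu$ are carried by $(-y_0,y_0)$.

**Lemma B.4.** *Let $y_0<y_1<\dots<y_k$ have gaps of at least one, and suppose that*
$$|\kappa_y(z)|\le C_0\,p(y)\,e^{-(J+1)|z-y|}\quad\text{for }y=y_1,\dots,y_k.\tag{B.5}$$
*Then, for any bounded interval $U\subset(y_k,\infty)$,*
$$P(X_t\in U\text{ for some }t\le n)\le P(X_t\in U\text{ for some }t\le\tau)+\frac{C(1+a_n)}{\sum_{j=1}^k1/p(y_j)},$$
*where $C$ depends only on $C_0$ and $J$. The reflected statement holds on the negative half-line.*

**Proof.** Let $q$ be the probability that a regeneration block meets $U$. By (A.2), it suffices to show that $q\sum_j1/p(y_j)\le C$.

Let $\sigma$ be the entrance time of $U$, and put $H(x)=E_x[\alpha^\sigma1(\sigma\le\tau)]$. Then $H=1$ on $U$ and $H=\alpha QH$ elsewhere. Also $\nu H\to q$ as $\alpha\uparrow1$. We have $H\le\sum_t\alpha^tQ^t1_U$, and $\pi Q^t(U)\to0$ by (A.1). Hence $\pi(H)<\infty$ and $(1-\alpha)\pi(H)\to0$. It follows that
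$$\tfrac12D(H)\le\pi\{H(H-\alpha QH)\}=\pi(H-\alpha QH)=(1-\alpha)\pi(H)+\alpha\,\nu H\to q.\tag{B.6}$$

Let $y$ be one of $y_1,\dots,y_k$. On $(-\infty,y]$ we have $PH-H\ge s\,\nu H$, so
$$\nu H\le\int_{x\le y}(PH-H)\,d\pi=\int H(z)\kappa_y(z)\,dz.$$
By (A.1), $\int\kappa_y$ is the expected number of upward minus downward crossings of $y$ by $X_0,\dots,X_{\tau+1}$ under $P_\nu$. Both ends of this path lie below $y$, so $\int\kappa_y=0$.

We may therefore subtract $H^\circ(y)$ from $H(z)$. With $\Delta$ formed from $H$, we have $|H(z)-H^\circ(y)|\le\Delta(z)+|\int_y^z\Delta|$. By (B.5) and Fubini's theorem,
$$\nu H\le Cp(y)\int\Delta(z)\,e^{-(J+1)|z-y|}\,dz.$$
The Cauchy–Schwarz inequality and (A.6) give
$$\frac{(\nu H)^2}{p(y)}\le C\int\Delta(z)^2p(z)\,e^{-|z-y|}\,dz.$$
Sum over the $y_j$, apply Lemma B.1 and (B.6), and let $\alpha\uparrow1$. This gives $q^2\sum_j1/p(y_j)\le Cq$. $\square$

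**Proof of Theorem 3.1.** By A2(ii), $1/\delta_n=o(a_n)$ and $\log n/\sqrt{a_n\delta_n}=O(\eta_n)$. In particular, Lemma B.3 applies.

The compensator of $\sum_{t=1}^nL((X_t-x)/h)$ is
$$h\int L(u)\,p(x+hu)\,\Lambda(x+hu)\,du.$$
Divide it by $N(n)hp(x)$ and replace $\Lambda$ by $N(n)$. By Lemma B.3, (A.2) and (A.6), the error is $O_P(\sqrt{R_n/a_n}+\eta_n)$ uniformly in $x$.

The remaining martingale has bounded increments and predictable variation at most $Chp(x)\sup_I\Lambda$. Here $\sup_I\Lambda=O_P(a_n)$, and eventually $a_nhp(x)\ge\log n$. By (A.4) and a union bound, the martingale is $O_P(\sqrt{a_nhp(x)\log n})$ uniformly on any grid of polynomial size. After normalization, this and the term $t=0$ contribute $O_P(\eta_n)$.

When $N(n)\ge1$, the Lipschitz constant of $\Psi_n/p$ on $[-T_n,T_n]$ is polynomial in $n$. A sufficiently fine grid therefore gives (3.3). $\square$

**Proof of Theorem 3.2.** (i) Take $\alpha=1-1/n$, $F=\sum_t\alpha^tP^ts$ and $A=F^\circ(*)$. By (B.1), $\pi(F^2)\le nA$ and $D(F)\le4A$. For $|y|\le T$, (B.2) gives $A\le F^\circ(y)+C\sqrt{R(T)A}$.

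Average over $[-T,T]$ with respect to $\pi$, and use $\pi\{(F^\circ)^2\}\le\pi(F^2)$. We obtain
$$A\le\sqrt{nA/V(T)}+C\sqrt{R(T)A}.$$
Since $a_n\le4\nu F\le4(A+2\sqrt A)$ and $R(T)\ge R(1)>0$, (3.4) follows.

(ii) The integrand of $\kappa_y(z)$ vanishes unless $y$ lies between $x$ and $z$. In that case $p(x)\le p(y)e^{J|x-z|}$, while $\varphi(z-g(x))\le Ce^{-(2J+1)|x-z|}$. Hence (B.5) holds for all $y$ with one constant.

Suppose that $[0,T_n]$ carries at least half of $R(T_n)$; the other case is symmetric. Apply Lemma B.4 to $U_n=[T_n-1,T_n]$ and the integers in $(y_0+1,T_n-1)$. By (A.6), the sum of $1/p$ over these integers is at least $cR(T_n)$. The initial block is finite, so it meets $U_n$ with probability $o(1)$. $\square$

**Proof of Theorem 3.3.** We begin with necessity. If $\rho<\beta$, take $T_n=n^{\rho'}$ with $\rho<\rho'<\beta$. By Theorem 3.1, every unit interval in $[-T_n,T_n]$ is visited, with probability tending to one. This contradicts (b) of Definition 3.1.

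Next, (a) implies that for every $T_n=o(n^\rho)$, with probability tending to one,
$$n+1\ge N(n)\int_{-T_n}^{T_n}\hat p_n\ge cN(n)T_n.$$
By (A.2), this forces $\rho\le1-\beta$.

For sufficiency at $\beta=\rho=1/2$, apply Theorems 3.1 and 3.2(ii) to the Gaussian random walk. For $\beta<1/2$ we analyse Example 2.2 in six steps. In Steps 1–5 we take $\pi$ to be Lebesgue measure. Identity (B.1) and Lemma B.1 use only invariance and (3.2), so they are available before recurrence is proved.

*Step 1: invariance and irreducibility.* Let $Wf(y)=\int f(u)\varphi(y-S(u))\,du$. The map $S$ is an increasing homeomorphism with $S(u+1)=S(u)+1$. Separating one uniform summand from the innovation shows that $Wf$ is the convolution of a probability density with
$$y\mapsto\int_{S^{-1}(y-1/2)}^{S^{-1}(y-1/2)+1}f(u)\,du.$$
Thus $W1=1$, and $W$ increases neither the supremum norm nor the total variation.

Densities evolve by $\Pi f=W(Z_*f)$, where $Z_*f$ is the density of the image of $f\,dx$ under $Z$. Since $Z$ preserves Lebesgue measure, $\Pi1=1$. So Lebesgue measure is invariant, and (3.2) follows as in Remark 3.1(b).

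If the density of $X_t$ is positive on an open set $O$, that of $X_{t+1}$ is positive within distance one of $Z(O)$. Some iterate of $Z$ maps any given subinterval of a cell onto the whole cell. Positivity therefore spreads to every cell, and the chain is Lebesgue irreducible. We may take $\nu$ uniform on $[0,1]$ and $s=c\,1(g\in[0,1])$.

*Step 2: the cell index is a scale.* Let $F$ be bounded with $D(F)<\infty$. For $0\le u\le1$ we have $\varphi(Z(x)+u-g(x))\ge c$. Hence
$$\|F-F\circ Z\|_2^2\le CD(F)+2\int_0^1\|F(\cdot+u)-F\|_2^2\,du\le CD(F),$$
because $\|F(\cdot+u)-F\|_2\le3\|\Delta\|_2$. So the quantities $D_k=\int_{B_k}\{(F-F\circ Z)^2+\Delta^2\}$ have sum at most $CD(F)$.

Let $f_k$ be the average of $F$ over $B_k$. Divide $B_k$ into $3^t$ equal intervals of length in $[1,3)$, and let $O$ be one containing a given point $y$. The map $Z$ takes each of $O,ZO,\dots,Z^{t-1}O$ affinely onto its successor, and $Z^tO=B_k$.

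The averages of $F$ over $Z^iO$ and $Z^{i+1}O$ differ by the average of $F-F\circ Z$ over $Z^iO$. This is at most $3^{-i/2}\sqrt{D_k}$ in absolute value. The average over $O$ differs from $F^\circ(y)$ by at most $\int_O\Delta$. Therefore
$$|F^\circ(y)-f_k|\le C\sqrt{D_k}\quad(y\in B_k),\qquad \sum_k(f_{k+1}-f_k)^2\le CD(F),\tag{B.7}$$
where the second bound uses the common endpoint of adjacent cells. By the Cauchy–Schwarz inequality, the function equal to $k$ on $(b_{k-1},b_k]$ is a scale.

Moreover, $g$ maps each side of $b_k$ into itself. So $\kappa_{b_k}$ is bounded by $p$ and vanishes outside $[b_k-6,b_k+6]$. Thus every $b_k$ satisfies (B.5) with one constant.

*Step 3: recurrence.* From now on, let $F=\sum_t\alpha^tP^ts$, $\lambda=1-\alpha$ and $A=\nu F$. Restarting at the first regeneration and using (B.1), we have
$$F(x)=(1+\alpha A)\,E_x\alpha^\tau,\qquad D(F)\le C(1+A).\tag{B.8}$$

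Put $\psi=1_{(0,\infty)}-W1_{(0,\infty)}$. Up to a null set, this function is odd, positive on $(0,6)$ and zero outside $[-6,6]$. It has bounded variation. Its translate $\psi_k=\psi(\cdot-b_k)$ equals $1_{(b_k,\infty)}-\Pi1_{(b_k,\infty)}$.

Let $j_k=\int F\psi_k$. Since $\int\psi=0$, Lemma B.1 gives $\sum_kj_k^2\le CD(F)$. Integrating $F-\alpha PF=s$ over $B_k$ gives
$$\lambda\ell_kf_k+\alpha(j_{k-1}-j_k)=\int_{B_k}s.$$
Hence, for any exponentially decaying sequence $(u_k)$,
$$\lambda\sum_k\ell_kf_ku_k+\alpha\sum_kj_k(u_{k+1}-u_k)=\sum_ku_k\int_{B_k}s.\tag{B.9}$$

Suppose that $A$ stays bounded as $\lambda\to0$. Take $u_k=e^{-\epsilon|k|}$. The first term in (B.9) tends to zero with $\lambda$, and the second is $O(\sqrt\epsilon)$. Letting $\epsilon\to0$ gives $\int s=0$, which is false.

Thus $A\to\infty$, and under $P_\nu$ there are almost surely infinitely many regenerations. By irreducibility the same holds from almost every starting point, and by absolute continuity of $P(x,\cdot)$ from every starting point. So the chain is Harris recurrent. By (B.8), $0\le f_k\le1+A$ for all $k$, and $f_0/A\to1$.

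*Step 4: the flow across a cell boundary.* We claim that there are a constant $c_*>0$ and integers $t_k=O(\log k)$, not depending on $\alpha$, such that for all large $k$ and $k_1$,
$$j_k=\alpha^{2t_k}\{c_*(f_{k+1}-f_k)+\vartheta_k\},\qquad \sum_{k\ge k_1}\vartheta_k^2\le C\,\frac{\log^4k_1}{k_1^{\gamma}}\,D(F).\tag{B.10}$$

Consider the auxiliary chain $x\mapsto S(3x)+v$. Its density operator $\Pi_0f=W(f(\cdot/3)/3)$ reduces both the supremum norm and the total variation by a factor of at least three. Also, $\Pi_0^t\psi$ is odd and vanishes outside $[-9\cdot3^t,9\cdot3^t]$.

Let $c_t=\int_0^\infty\Pi_0^t\psi$. Only points with $|x|<2$ can change sign in one step, so $|c_{t+1}-c_t|\le C3^{-t}$. Hence $c_t=c_*+O(3^{-t})$ for some $c_*$.

To see that $c_*>0$, let $G_t(x)$ be the probability that the auxiliary chain started at $x$ is positive at time $t$. This function is nondecreasing, equals one for $x\ge3$ and equals zero for $x\le-3$. Therefore
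$$c_t=\int_0^6\psi(x)\{G_t(x)-G_t(-x)\}\,dx\ge\int_3^6\psi>0.$$

Let $t=t_k$ be the largest integer with $27\cdot3^t\le\min(\ell_k,\ell_{k+1})$. For $|x-b_k|\le9\cdot3^t$ we have $Z(x)-b_k=3(x-b_k)$. Thus $\Pi^t\psi_k=(\Pi_0^t\psi)(\cdot-b_k)$. Let $f$ be the restriction of this function to $B_{k+1}$, and identify that cell with $[0,\ell]$. Then $\int f=c_t$, and the supremum norm and total variation of $f$ are $O(1/\ell)$.

Put $\Theta(x)=\operatorname{dist}(x,2\ell\mathbb Z)$. Let $\tilde\Pi$ be the density operator of the reflected chain $x\mapsto\Theta(g(x)+v)$ on $[0,\ell]$. The map $S$ is odd and commutes with integer shifts, and $v$ is symmetric. So the reflected chain is the image of the auxiliary chain under $\Theta$:
$$\tilde\Pi^if(y)=\sum_{l\in\mathbb Z}\{\Pi_0^if(2\ell l+y)+\Pi_0^if(2\ell l-y)\}.$$
Each of the two sums differs from $c_t/(2\ell)$ by at most the total variation of $\Pi_0^if$. Consequently
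$$|\tilde\Pi^if-c_t/\ell|\le C3^{-i}/\ell\quad\text{on }[0,\ell].$$

For a function $u$ supported in the cell, $\Pi u$ and $\tilde\Pi u$ differ only through the mass that leaves the cell, which lands within distance six of it. Hence $\|\Pi u-\tilde\Pi u\|_1\le24\|u\|_\infty$. Telescoping gives $\|\Pi^tf-\tilde\Pi^tf\|_1\le Ct/\ell$.

The same argument applies in $B_k$, where the mass is $-c_t$. Thus the function
$$E_k=\Pi^{2t}\psi_k-c_*\big(1_{B_{k+1}}/\ell_{k+1}-1_{B_k}/\ell_k\big)$$
satisfies
$$\int E_k=0,\qquad\|E_k\|_1\le C\log k/\ell_k,\qquad\|E_k\|_\infty\le C/\ell_k.$$
It is supported in the union $I_k$ of the cells with index within $t+1$ of $k$, which has length $O(\ell_k\log k)$.

Set $\vartheta_k=\int FE_k$. Subtracting the constant $F^\circ(b_k)$ from $F$ gives
$$\vartheta_k^2\le\big(\|E_k\|_2+|I_k|^{1/2}\|E_k\|_1\big)^2\int_{I_k}\Delta^2\le C\,\frac{\log^3k}{\ell_k}\int_{I_k}\Delta^2.$$
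The cell $B_l$ belongs to $O(\log l)$ of the $I_k$, each with $k$ of the same order as $l$. Lemma B.1 now gives the inequality in (B.10).

For large $k$ and $i<2t$, the support of $\Pi^i\psi_k$ misses that of $s$. Hence $\int F\,\Pi^i\psi_k=\alpha\int F\,\Pi^{i+1}\psi_k$, which gives the identity in (B.10). If $\gamma'=\gamma$, the same statements hold as $k\to-\infty$.

*Step 5: regular variation.* Let $\zeta$ be the decaying solution of $c_*\zeta''=x^\gamma\zeta$ on $[0,\infty)$ with $\zeta(0)=1$. It is a multiple of $\sqrt x\,\mathrm K_\beta(2\beta x^{1/(2\beta)}/\sqrt{c_*})$, where $\mathrm K_\beta$ is the modified Bessel function. We have $\zeta'(0)<0$, and $\zeta,\zeta',\zeta''$ are continuous and decay exponentially.

Put $\epsilon=\lambda^{1/(\gamma+2)}=\lambda^\beta$ and $\epsilon'=\lambda^{1/(\gamma'+2)}$. In (B.9), take $u_k=\zeta(\epsilon k)$ for $k\ge0$ and $u_k=\zeta(\epsilon'|k|)$ for $k<0$. As $\lambda\to0$, the right side tends to $\int s$.

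Consider the positive half of the left side,
$$\lambda\sum_{k\ge1}\ell_kf_ku_k+\alpha\sum_{k\ge0}j_k(u_{k+1}-u_k).$$
Each difference $u_{k+1}-u_k$ is $O(\epsilon)$, and their squares sum to $O(\epsilon)$. Replace $\alpha j_k$ by $c_*(f_{k+1}-f_k)$. By (B.7), (B.8) and (B.10), this produces three errors:

- the terms $k<k_1$ contribute $O(\epsilon\sqrt A)$ for fixed $k_1$;
- the $\vartheta_k$ contribute at most $C\sqrt{\epsilon A}\,k_1^{-\gamma/2}\log^2k_1$;
- the factors $1-\alpha^{2t_k+1}=O(\lambda\log k)$ contribute $O(\sqrt{\epsilon A}\,\lambda\log(1/\epsilon))$.

Since $k_1$ is arbitrary, the total error is $o(\sqrt{\epsilon A})$. Summation by parts turns what remains into
$$c_*f_0(u_0-u_1)+\sum_{k\ge1}f_k\{\lambda\ell_ku_k-c_*(u_{k+1}-2u_k+u_{k-1})\}.$$

Now $\lambda k^\gamma u_k=c_*\epsilon^2\zeta''(\epsilon k)$ and $\ell_k\sim k^\gamma$. The second difference equals $\epsilon^2\zeta''$ at a point within $\epsilon$ of $\epsilon k$. By the continuity and decay of $\zeta''$, the expressions in braces have absolute sum $o(\epsilon)$. Since $f_0\sim A$ and $0\le f_k\le1+A$, the positive half equals
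$$\epsilon A\{c_*|\zeta'(0)|+o(1)\}+o(\sqrt{\epsilon A}).$$

If $\gamma'=\gamma$, the remaining half has the same expansion. If $\gamma'<\gamma$, then $\epsilon'=o(\epsilon)$, and the bounds on $f_k$ and $\sum j_k^2$ show that it is $O(\epsilon'A+\sqrt{\epsilon'A})$.

In both cases (B.9) forces $\epsilon A=\lambda^\beta A$ to converge to a positive finite limit. Since $A=\sum_t\alpha^t\,\nu P^ts$, Karamata's Tauberian theorem gives $a_n\sim Cn^\beta$.

*Step 6: the range.* The number of cells meeting $[-T,0]$ is of order $T^{1/(1+\gamma')}=T^{\beta/\rho}$. The number meeting $[0,T]$ is of no larger order.

With the scale of Step 2, $R_n=O(T_n^{\beta/\rho})$, which is $o(a_n)$ when $T_n=o(n^\rho)$. The version of Theorem 3.1 for a general scale gives (a) of Definition 3.1.

For (b), apply Lemma B.4 to $U=[-T_n,-T_n+1]$ and the cell boundaries between $U$ and $-y_0-1$. If $T_n\ge Mn^\rho$, the probability of a visit is at most $CM^{-\beta/\rho}+o(1)$. $\square$

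**Proof of Theorem 4.1.** Part (i) follows from Theorem 3.1 and Taylor's formula.

For (ii), write $T=T_n$. Choose a smooth function $\chi$ whose derivative vanishes outside $[-\frac12,\frac12]$ and equals one on $[-\frac14,\frac14]$. Put $\chi_T=\chi(\cdot/T)$ and $f=P\chi_T-\chi_T$. For large $T$, $f$ is supported in $[-T,T]$, with $\int f=0$ and $\|f\|_1\le C/T$.

Let $G$ be the convolution of $\chi_T$ with $K(\cdot/h)/h$. Since $p$ is constant and $P$ commutes with convolution,
$$N(n)\int f\,(\hat p_n-p)=\sum_{t=0}^n(PG-G)(X_t)=O(1)-M,$$
where $M=\sum_{t=0}^n\{G(X_{t+1})-PG(X_t)\}$.

The increments of $M$ are bounded by $CT^{-1}1(|X_t|\le T)$. Their conditional variance is $T^{-2}$ when $|X_t|\le T/5$. By the local limit theorem, the expected number of visits to $[-T/5,T/5]$ is at least $cT\sqrt n$. From any starting point, the expected number of visits to $[-T,T]$ is at most $CT\sqrt n$.

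Thus $EM^2\ge c\sqrt n/T$, while Burkholder's inequality and (A.3) give $EM^4\le C(\sqrt n/T)^2$. By the Paley–Zygmund inequality, $|M|\ge c(\sqrt n/T)^{1/2}$ with probability bounded away from zero. The result follows because $\sqrt n/T\to\infty$, $N(n)=O_P(\sqrt n)$ and $\|f\|_1\le C/T$. $\square$

**Proof of Theorem 4.2.** Under either hypothesis, $\sup_{|x|\le T_n}|\Psi_n|/p\to0$ in probability for every kernel satisfying A2(i). Write $u_t=(X_t-x)/h$. By (A.6), for each such kernel,
$$\frac1{N(n)hp(x)}\sum_tL(u_t)\to\int L$$
uniformly in probability. Taking $L(u)=K(u)u^j$ for $j=0,1,2$ shows that the normalized design matrix converges uniformly to a nonsingular matrix. Taylor's formula then gives the bias term in (4.3).

It remains to bound $\sum_tK(u_t)u_t^je_t$ for $j=0,1$. The moment condition implies that $\max_{t\le n}|e_t|\le1/\eta_n$ with probability tending to one. The errors truncated at this level have mean $O(\eta_n)$.

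After centring, the sum is a martingale with increments at most $C/\eta_n$. Its predictable variation is at most $C\sum_tK(u_t)^2$, which is $O_P(a_nhp(x))$ uniformly in $x$. Inequality (A.4) on a fine grid of polynomial size bounds it by
$$O_P\big(\sqrt{a_nhp(x)\log n}+\eta_n^{-1}\log n\big)=O_P\big(\eta_na_nhp(x)\big).$$
Lipschitz continuity extends this bound to all $|x|\le T_n$. Division by $N(n)hp(x)$ completes the proof. $\square$

**Proof of Theorem 4.3.** (i) We use the classical argument with many bumps (Stone 1982), conditionally on the design. Let $O=[-1,1]$ if $k_n=a_n$, and $O=[-T_n,T_n]$ otherwise. By (A.1) and (A.2), the number of observations in $[-1,1]$ is $O_P(a_n)$. So in both cases, with probability at least $3/4$, $O$ contains at most $Ck_n|O|$ observations.

Place $\lfloor|O|/b\rfloor$ disjoint intervals of length $b=(\log k_n/k_n)^{1/5}$ in $O$. Let $m$ be a sum of rescaled smooth bumps of height $cb^2$, one on each interval, with independent uniform signs. For small $c$ we have $m\in\mathcal M$.

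On the event above, at least half of the intervals contain at most $Ck_nb$ observations. For each of these, the best test of the sign errs with probability at least
$$P\big(\mathcal N(0,1)>Cc\sqrt{\log k_n}\big)\ge k_n^{-1/10},$$
provided $c$ is small and $n$ is large. Given the design, these testing problems are independent, and there are at least $k_n^{1/6}$ of them. So the probability of recovering every sign tends to zero. An estimator with uniform error below $cb^2$ would recover every sign.

(ii) Compare $m=0$ with a bump in $\mathcal M$ of height $2c$ supported in the unit interval. When that interval is not visited, the two models produce the same data, and any estimator has error at least $c$ under one of them. $\square$
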